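# Sharp bounds for principal stratification under a bounded cross-world odds ratio: Ordinal, continuous and time-to-event intermediate variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal causal effects (PCEs) depend on the joint law of two potential intermediate outcomes that are never observed together. This article assumes only that the Clayton–Oakes cross-ratio of that law, a margin-free odds ratio, stays between two positive constants. For an ordinal variable, the condition is placed on an underlying continuous one. We determine exactly which principal scores this model allows for the strata in which treatment raises, lowers or preserves the intermediate variable. The unknown bivariate law reduces, without loss, to a controlled equation with one scalar state. This gives sharp bounds on the marginal PCEs in these strata for a bounded outcome, allowing covariates and a bounded violation of principal ignorability. We also find the laws that make the responder stratum smallest and largest. For continuous event times with positive hazards and cross-ratio at least one, we obtain the exact identified set of the entire causal hazard ratio curve. It yields a necessary and sufficient Cornfield-type condition for selection alone to explain waning or crossing hazards.

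## 1 Introduction

Principal stratification (Frangakis and Rubin, 2002) compares treatments within groups defined by both potential values of an intermediate variable. The resulting principal causal effects (PCEs) involve two things that the data do not reveal. One is how the final outcome differs between strata that share an observed cell; principal ignorability (PI) rules out such differences (Ding and Lu, 2017). The other is the cross-world law of the two potential intermediate outcomes, which determines the principal scores. For a binary intermediate variable, one conditional odds ratio describes this law (Tong et al., 2025). For a continuous one, the unknown is a whole copula.

Earlier work mostly treats the cross-world law in one of three ways: (i) leaving it unrestricted (Makarov, 1982; Zhang and Rubin, 2003; Ji, Lei and Spector, 2023); (ii) specifying a copula or frailty family (Nevo and Gorfine, 2022; Lu, Jiang and Ding, 2025; Zhang and Yang, 2025); or (iii) imposing a shape restriction, such as monotonicity or stochastic increasingness (Frandsen and Lefgren, 2021). For binary intermediate variables, Chen, Harhay and Li (2026) combine a known cross-world odds ratio with a bounding factor for violations of PI; see also Park, Lu and Yang (2026). Chen et al. show that monotonicity is least favorable for the conditional complier effect. They leave open a margin-free analysis for continuous intermediate variables.

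In this article, we solve that problem for strata defined by the direction of the effect on the intermediate variable. The cross-ratio of Clayton (1978) and Oakes (1989) may vary arbitrarily between two constants. This is a bilinear constraint on an unknown bivariate density, so linear programming arguments do not apply directly. Our main result shows that its entire effect on the principal scores is captured by one scalar differential equation. The proof constructs a joint law for every solution. An analogous recursion holds for ordinal variables, and both results give sharp bounds on marginal PCEs. The laws that bound the size of the responder stratum use opposite extremes of the cross-ratio on the two sides of the diagonal. Scanning over a constant association parameter can therefore miss them.

We then consider the causal hazard ratio, which compares hazards among units that would be event-free under both treatments. It addresses the selection built into ordinary hazard ratios (Hernán, 2010), and has been studied under specified frailty and copula families (Martinussen, Vansteelandt and Andersen, 2020; Axelrod and Nevo, 2023). When the cross-ratio is at least one, we characterize every causal hazard ratio curve compatible with the data. Table 1 summarizes the comparison.

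The closest technical precedents concern dependent competing risks (Slud and Rubinstein, 1983; Klein and Moeschberger, 1988). There the first event and its type are observed, and the margins are unknown. Here the roles are reversed.

**Table 1.** Treatments of the cross-world law.

| Method | Intermediate variable | Cross-world law | Output |
|---|---|---|---|
| Zhang and Rubin (2003) | Binary | Unrestricted or monotone | Worst-case bounds |
| Chen et al. (2026) | Binary | Known odds ratio | Bounds under violations of PI |
| Lu et al. (2025) | Continuous | Known copula | Point identification under PI |
| Axelrod and Nevo (2023) | Event time | Known frailty law | One hazard ratio curve |
| This article | Ordinal, continuous, event time | Any law with cross-ratio in a given interval | Sharp PCE bounds; set of all compatible curves |

Section 2 gives the setup. Section 3 bounds the PCEs, and Section 4 treats the causal hazard ratio. Section 5 works two examples, and Section 6 discusses limitations. All proofs are in the appended Supplementary Materials.

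## 2 Notation and setup for principal stratification

Let $Z\in\{0,1\}$ be the treatment and $X$ the baseline covariates. Let $D(z)$ and $Y(z)\in[0,1]$ be the potential intermediate and final outcomes. We observe $\{X,Z,D(Z),Y(Z)\}$. Write $S\in\{+,0,-\}$ for the sign of $D(1)-D(0)$, and call units with $S=+$ responders. The PCE in stratum $k$ is
$$\Delta_k=\mathbb E\{Y(1)-Y(0)\mid S=k\}.$$

In the *continuous case*, $D(z)=T_z\in[0,\infty)$; a real-valued variable can be exponentiated. In the *ordinal case*, $D(z)=\lfloor T_z\rfloor\in\{0,\ldots,K-1\}$, where the latent $T_z$ is uniform on $[d,d+1)$ given $D(z)=d$ and $X$.

We condition on $X=x$ and suppress $x$, except when discussing marginal effects. Let $f_z$ and $\bar F_z$ be the density and survival function of $T_z$. For a joint density $p$ of $(T_0,T_1)$, put
$$G(s,t)=\mathbb P(T_0>s,T_1>t),\quad G_0(s,t)=\int_t^\infty p(s,r)\,dr,\quad G_1(s,t)=\int_s^\infty p(r,t)\,dr.$$
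The sensitivity parameters $0<\underline\theta\le\bar\theta<\infty$ and $1\le\mathrm{BF}<\infty$ may depend measurably on $x$.

**Assumption 1 (Treatment ignorability).** $Z\perp\{T_0,T_1,Y(0),Y(1)\}\mid X$, and $0<\mathbb P(Z=1\mid X)<1$.

**Assumption 2 (Bounded cross-ratio).** Given $X$, the pair $(T_0,T_1)$ has a density, and almost everywhere
$$\underline\theta\,G_0G_1\le p\,G\le\bar\theta\,G_0G_1. \tag{1}$$

**Assumption 3 (Bounded violation of PI).** Fix the target stratum $k$. In each cell $\{D(z)=d,X=x\}$ containing both groups $S=k$ and $S\ne k$, let $\mu$ and $\mu'$ be their means of $Y(z)$. Then $\mu\le\mathrm{BF}\mu'$ and $\mu'\le\mathrm{BF}\mu$, and the same inequalities hold for $1-\mu$ and $1-\mu'$.

Assumption 1 identifies $f_0$, $f_1$ and the outcome law in each cell. The cross-ratio $pG/(G_0G_1)$ is the odds ratio of the table that classifies $T_0$ as equal to or above $s$, and $T_1$ as equal to or above $t$. Both sides of (1) scale alike under increasing changes of either margin. Thus Assumption 2 restricts only the copula, and the uniform convention in the ordinal case costs nothing.

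Assumption 3 is the model in the revised version of Chen et al. (2026), with their two factors set equal. They also calibrate these factors by the relative risks of an unmeasured confounder. The value $\mathrm{BF}=1$ gives mean PI for the target stratum.

A law is *admissible* if it satisfies Assumptions 1–3 and reproduces the observed law. Bounds are *sharp* if they are the infimum and supremum over admissible laws. Any law of $(T_0,T_1)$ satisfying (1) with the correct margins extends to an admissible law: draw $Y(z)$ from its observed cell distribution.

## 3 Sensitivity bounds on the PCEs

### 3.1 Sensitivity parameters

For $\theta>0$ and $0\le u,v\le r$, define
$$\Psi_\theta(r;u,v)=\left\{\max\left(u^{1-\theta}+v^{1-\theta}-r^{1-\theta},\,0\right)\right\}^{1/(1-\theta)},$$
with $\Psi_1=uv/r$, and $\Psi_\theta=0$ when $uv=0$. The function $\Psi_\theta(1;\cdot,\cdot)$ is the Clayton copula. It is absolutely continuous and has constant cross-ratio $\theta$ (Oakes, 1989; Nelsen, 2006).

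**Lemma 1.** *Suppose Assumption 2 holds.*

*(a) For $f_0$-almost every $s$ and every $t$,*
$$\mathbb P(T_1>t\mid T_0>s)^{\bar\theta}\le\mathbb P(T_1>t\mid T_0=s)\le\mathbb P(T_1>t\mid T_0>s)^{\underline\theta}.$$
*The same holds with the arms exchanged.*

*(b) For $s\le s'$ and $t\le t'$, we have $\Psi_{\underline\theta}\le G(s',t')\le\Psi_{\bar\theta}$, where both functions are evaluated at $\{G(s,t);G(s',t),G(s,t')\}$.*

Lemma 1 integrates Oakes's interpretation of the cross-ratio as a hazard ratio. It gives necessary conditions along one line, or on one rectangle, at a time. The next results show that, for the strata defined by $S$, these conditions are also jointly sufficient.

### 3.2 Exact sets of principal scores

In the continuous case, let $q_z(t)=\mathbb P\{D(1-z)>t\mid D(z)=t\}$. Responders make up the fraction $q_0(t)$ of a control cell and $1-q_1(t)$ of a treated cell. Define
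$$\rho_z(t,y)=\min\{1,\max(y,0)/\bar F_z(t)\},$$
with $\rho_z=0$ when $\bar F_z(t)=0$.

**Theorem 1.** *In the continuous case, let $q_0,q_1:[0,\infty)\to[0,1]$ be measurable, and set $e(t)=1-\int_0^t(f_0q_0+f_1q_1)$. The pair $(q_0,q_1)$ arises from an admissible law if and only if*
$$\rho_z\{t,e(t)\}^{\bar\theta}\le q_z(t)\le\rho_z\{t,e(t)\}^{\underline\theta}\quad\text{for }f_z\text{-almost every }t,\quad z=0,1. \tag{2}$$
*Equivalently, the admissible pairs are exactly $q_z=\rho_z(t,e)^{a_z}$, where $a_0,a_1$ are arbitrary measurable functions with values in $[\underline\theta,\bar\theta]$ and $e$ is the unique solution of*
$$e'=-f_0\,\rho_0(t,e)^{a_0}-f_1\,\rho_1(t,e)^{a_1},\qquad e(0)=1. \tag{3}$$
*Each such pair is attained by a law with $G(t,t)=e(t)$ whose cross-ratio is $a_1(t)$ for $s<t$ and $a_0(s)$ for $s>t$.*

The theorem replaces a function of two arguments by two functions of one argument, which we call the *control*. The past of the control affects later scores only through the number $e(t)$.

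In the ordinal case ties have positive probability, and the control has a third component.

**Theorem 2.** *In the ordinal case, choose $a_0(d),a_1(d),a_2(d)\in[\underline\theta,\bar\theta]$ for $d=0,\ldots,K-1$. Starting from $e(0)=1$, define*
$$g_z(d)=\Psi_{a_z(d)}\{\bar F_z(d);e(d),\bar F_z(d+1)\},\qquad e(d+1)=\Psi_{a_2(d)}\{e(d);g_0(d),g_1(d)\}, \tag{4}$$
*where $z=0,1$. The admissible arrays $[\mathbb P\{D(z)=d,S=k\}]_{z,d,k}$ are exactly those determined by the margins and*
$$\begin{aligned}\mathbb P\{D(z)=d,\,D(1-z)>d\}&=g_{1-z}(d)-e(d+1),\\ \mathbb P\{D(0)=D(1)=d\}&=e(d)-g_0(d)-g_1(d)+e(d+1).\end{aligned} \tag{5}$$

For $K=2$, the only free quantity is $\mathbb P\{D(0)=D(1)=1\}$, which ranges between two Clayton values. The model then amounts to an interval for the odds ratio of Chen et al. (2026), expressed on a different numerical scale.

The same construction bounds the principal density $p$, which supplies the covariate weights for PCEs at a single pair of intermediate values.

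**Corollary 1.** *In the continuous case, suppose $\underline\theta\ge1$. Put $r=\bar F_0(s)\bar F_1(t)$, and let $\underline g$ and $\bar g$ be $\Psi_\theta\{1;\bar F_0(s),\bar F_1(t)\}$ at $\theta=\underline\theta$ and $\bar\theta$. Almost everywhere on $\{f_0f_1>0\}$,*
$$\underline\theta\,\underline g^{\,2\bar\theta-1}r^{-\bar\theta}\le\frac{p(s,t)}{f_0(s)f_1(t)}\le\bar\theta\,\bar g^{\,2\underline\theta-1}r^{-\underline\theta}.$$
*At any point with $r>0$, each bound is the limit of a version of this ratio under some admissible law, as both arguments decrease to $(s,t)$.*

### 3.3 General bounds

Let $m$ and $Q$ be the mean and quantile function of the outcome in the observed cell $(z,d,x)$. With $\kappa_B(w)=Bw/(1-w+Bw)$, define
$$\begin{aligned}U_{z,d}(w)&=\min\Big\{m\kappa_{\mathrm{BF}}(w),\ w-(1-m)\kappa_{1/\mathrm{BF}}(w),\ \int_{1-w}^1Q\Big\},\\ L_{z,d}(w)&=\max\Big\{m\kappa_{1/\mathrm{BF}}(w),\ w-(1-m)\kappa_{\mathrm{BF}}(w),\ \int_0^wQ\Big\}.\end{aligned}$$
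These are the cell bounds in the revised version of Chen et al. (2026), multiplied by the mixing weight $w$. The last terms are the trimming bounds of Horowitz and Manski (1995).

For a control $a$, let $w_z^a(d)=\mathbb P\{S=k\mid D(z)=d\}$ be the weight given by Theorem 1 or 2. Let $P_z$ be the law of $D(z)$ given $X=x$, and put
$$\begin{aligned}V_\delta^+(x)&=\sup_a\Big[\int U_{1,d}(w_1^a)\,dP_1-\int\{L_{0,d}(w_0^a)+\delta w_0^a\}\,dP_0\Big],\\ V_\delta^-(x)&=\inf_a\Big[\int L_{1,d}(w_1^a)\,dP_1-\int\{U_{0,d}(w_0^a)+\delta w_0^a\}\,dP_0\Big].\end{aligned} \tag{6}$$

**Theorem 3.** *Suppose Assumptions 1–3 hold and some admissible law has $\mathbb P(S=k)>0$. Over all such laws, the marginal PCE is sharply bounded by*
$$\sup\{\delta:\mathbb EV_\delta^-(X)\ge0\}\le\Delta_k\le\inf\{\delta:\mathbb EV_\delta^+(X)\le0\}.$$
*If every admissible law has $\mathbb P(S=k)>0$, every value strictly between the bounds is attained.*

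The objectives in (6) add over levels of $D$. They are therefore dynamic programs with the scalar state $e$, whatever the number of levels. In the continuous case, step-function controls suffice. If also $\underline\theta\le1\le\bar\theta$, the set (2) is convex, $U$ is concave and $L$ is convex, so both problems are convex programs.

The scalar $\delta$ is the fractional programming device of Dinkelbach (1967); arXiv:2612.38350 also reduces bounds with unknown stratum shares to a scalar equation. It accounts for the change in the covariate distribution of the stratum as the cross-world law changes. In particular, $\Delta_k\ge0$ holds throughout the model exactly when $\mathbb EV_0^-(X)\ge0$.

**Proposition 1.** *Take the sensitivity parameters constant in $x$. As $\underline\theta\downarrow0$, $\bar\theta\uparrow\infty$ and $\mathrm{BF}\uparrow\infty$, the bounds in Theorem 3 widen to the sharp bounds under Assumption 1 and the existence of a joint density alone. The density requirement imposes no restriction in the ordinal case.*

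### 3.4 The least favorable law

In the continuous case, let $I_z(t)=\mathbb P\{D(z)\le t,\ D(z)<D(1-z)\}$, so that $I_0(\infty)=\mathbb P(S=+)$.

**Theorem 4.** *In the continuous case, the constant control $(a_0,a_1)=(\underline\theta,\bar\theta)$ maximizes $I_0(t)$ and minimizes $I_1(t)$ over admissible laws, simultaneously for all $t$. The control $(\bar\theta,\underline\theta)$ does the reverse. The identified set of $\mathbb P(S=+)$ is the closed interval between its values under these two controls.*

Each endpoint requires one solution of (3). Shifting either variable gives sharp bounds on $\mathbb P\{D(1)-D(0)>c\}$ for any $c$. The theorem also covers ordinal responders. Compress $T_1$ into the lower half of each unit interval and $T_0$ into the upper half. This preserves (1) and turns $S=+$ into $T_0<T_1$.

The responder stratum is thus smallest when the cross-ratio is largest outside it and smallest inside it. For a binary variable, only the cross-ratio in the cell $D(0)=D(1)=0$ matters. This is why monotonicity, the strongest association, minimizes the complier share in Chen et al. (2026). With more levels, both extremes enter.

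## 4 Extension to the causal hazard ratio

### 4.1 The estimand

Let $D(z)$ be a continuous event time with hazard $\lambda_z$ and cumulative hazard $\Lambda_z$. Throughout this section, assume $\underline\theta\ge1$, and fix a horizon $\tau$ with $\bar F_z(\tau)>0$ and $\lambda_z>0$ on $[0,\tau]$. The results are conditional on $X=x$; in a randomized trial, $X$ may be empty. Only the margins on $[0,\tau]$ are used.

Among units with $D(0)>t$ and $D(1)>t$, the hazard of $D(z)$ is $f_zq_z/e$. The observed and causal hazard ratios are
$$\mathrm{HR}(t)=\frac{\lambda_1(t)}{\lambda_0(t)},\qquad\mathrm{HR}^c(t)=\frac{f_1(t)q_1(t)}{f_0(t)q_0(t)}.$$
A constant cross-ratio $\theta$ gives $\mathrm{HR}^c=\mathrm{HR}\,(\bar F_0/\bar F_1)^{\theta-1}$, the gamma frailty formula of Martinussen et al. (2020).

### 4.2 General bounds

Let $\gamma:[0,\tau]\to(0,\infty)$ be a measurable candidate curve, and put $\gamma_0=1$ and $\gamma_1=\gamma$. Let $y$ solve
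$$y'=-(1+\gamma)\min_{z=0,1}\frac{f_z\,\rho_z(t,y)^{\underline\theta}}{\gamma_z},\qquad y(0)=1. \tag{7}$$

**Theorem 5.** *Under the conditions of Section 4.1, some admissible law has $\mathrm{HR}^c=\gamma$ almost everywhere on $[0,\tau]$ if and only if*
$$\max_{z=0,1}\frac{f_z\,\rho_z(t,y)^{\bar\theta}}{\gamma_z}\le\min_{z=0,1}\frac{f_z\,\rho_z(t,y)^{\underline\theta}}{\gamma_z}\quad\text{almost everywhere on }[0,\tau]. \tag{8}$$

No optimization is needed to decide whether a curve is compatible with the data. The pointwise bounds are particularly simple when independence is the lower limit.

**Corollary 2.** *If $\underline\theta=1$, then almost everywhere on $[0,\tau]$,*
$$\bar F_0(t)^{\bar\theta-1}\le\frac{\mathrm{HR}^c(t)}{\mathrm{HR}(t)}\le\bar F_1(t)^{1-\bar\theta}.$$
*For each $t<\tau$, each bound is the right limit of this ratio at $t$ under some admissible law.*

### 4.3 Cornfield connection

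Write $\log_+u=\max(\log u,0)$ and
$$H(t)=\int_0^t(1+\gamma)\min(\lambda_0,\lambda_1/\gamma).$$

**Corollary 3.** *If $\underline\theta=1<\bar\theta$, the curve $\gamma$ is compatible with the data if and only if, almost everywhere on $[0,\tau]$,*
$$(\bar\theta-1)(H-\Lambda_0)\ge\log_+\frac{\gamma}{\mathrm{HR}}\quad\text{and}\quad(\bar\theta-1)(H-\Lambda_1)\ge\log_+\frac{\mathrm{HR}}{\gamma}. \tag{9}$$

Let $\theta^*$ be the infimum of the values $\bar\theta>1$ satisfying (9), with $\theta^*=\infty$ if there are none. For constant $\gamma$, it is the exact threshold of cross-world association beyond which selection can explain all the observed change in the hazard ratio. It also translates into a requirement on an unmeasured risk factor, in the manner of the E-value (VanderWeele and Ding, 2017).

**Proposition 2.** *Suppose $D(0)\perp D(1)\mid X,U$ for a real variable $U$. Suppose the conditional hazards $\lambda_z(t\mid u)$ are nondecreasing in $u$ and satisfy $\lambda_z(t\mid u)\le\mathrm{RR}\,\lambda_z(t\mid u')$ for all $z,t,u,u'$. Then Assumption 2 holds with $\underline\theta=1$ and $\bar\theta=(\mathrm{RR}+1)^2/(4\mathrm{RR})$. Consequently, $\mathrm{HR}^c=\gamma$ requires*
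$$\mathrm{RR}\ge\left(\sqrt{\theta^*}+\sqrt{\theta^*-1}\right)^2.$$

## 5 Numerical examples

### 5.1 Example one: equal margins

Suppose both margins are standard exponential and $\underline\theta=1<\bar\theta$. Every constant cross-ratio gives $\mathbb P(S=+)=1/2$, so varying that constant suggests no sensitivity at all.

Under the control $(1,\bar\theta)$, the ratio $r=e/\bar F_0$ solves $r'=-r^{\bar\theta}$. By Theorem 4, the sharp upper bound is
$$\int_0^\infty\exp(-t)\{1+(\bar\theta-1)t\}^{-1/(\bar\theta-1)}\,dt,$$
and the lower bound is its complement. The identified set is approximately $[0.404,0.596]$ at $\bar\theta=2$, and it tends to $[0,1]$ as $\bar\theta\to\infty$.

### 5.2 Example two: crossing hazards

Let $\lambda_0=0.2$ per year and $\tau=4$. Suppose the observed hazard ratio is $1/2$ for two years and $2$ afterwards. We ask whether the causal hazard ratio could be $1/2$ throughout, taking $\underline\theta=1$.

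Here $H(t)=0.3t$, and $H-\Lambda_1=0.6-0.1t$ for $t\ge2$. Corollary 3 gives $\theta^*=1+(\log4)/0.2\approx7.93$. A risk factor as in Proposition 2 would need a hazard ratio of at least about $29.7$. If the observed ratio of $2$ persisted to six years, no finite $\bar\theta$ would suffice.

The pointwise bounds of Corollary 2 already contain $1/2$ at every time once $\bar\theta\ge1+(\log4)/0.4\approx4.47$. The condition on the whole curve is therefore much stronger than its pointwise consequences.

## 6 Discussions

A bounded cross-ratio gives a nonparametric model lying between a known Clayton copula and an unrestricted joint density. For strata defined by the sign of $D(1)-D(0)$, this model reduces exactly to a scalar control system. The reduction permits a joint sensitivity analysis for cross-world association and PI, and it determines which causal hazard ratio curves the data allow.

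Several questions remain open. For continuous variables, the reduction covers strata with one monotone boundary, and not a band such as $|D(1)-D(0)|\le c$. Constant bounds exclude copulas with unbounded cross-ratio, including positively correlated Gaussian copulas. The cross-ratio also depends on the direction in which $D$ is ordered. The condition on $\mathrm{RR}$ in Proposition 2 is necessary, and we do not claim that it is sufficient. Finally, all results concern identification; sampling inference requires further work.

## Supplementary Materials

### S1 A comparison principle

Let $N(t,y)$ be measurable in $t$, and continuous and nondecreasing in $y$. Assume $0\le N\le f_0+f_1$, with $N=0$ for $y\le0$.

Suppose absolutely continuous functions satisfy $u'\le-N(t,u)$, $v'\ge-N(t,v)$ and $u(t_0)\le v(t_0)$. Then $u\le v$ after $t_0$, because $\max(u-v,0)$ has nonpositive derivative almost everywhere.

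Carathéodory's theorem gives a forward solution of $y'=-N(t,y)$ from any initial point. By comparison, it is unique and stays nonnegative if it starts so. Tonelli's delayed approximations converge to this solution. Hence it is measurable in any parameter on which $N$ and the initial point depend measurably.

### S2 Proof of Lemma 1

Fix $s$ such that $0<f_0(s)=G_0(s,0)<\infty$, $\bar F_0(s)>0$, and (1) holds for almost every $t$. Wherever $G(s,t)>0$,
$$\partial_t(G_0G^{-\theta})=G^{-\theta-1}(\theta G_0G_1-pG).$$
This is nonpositive for $\theta=\underline\theta$ and nonnegative for $\theta=\bar\theta$. Comparing with $t=0$ gives
$$(G/\bar F_0)^{\bar\theta}\le G_0/f_0\le(G/\bar F_0)^{\underline\theta}.$$
If $G(s,\cdot)$ reaches zero, the upper bound forces $G_0(s,\cdot)$ to reach zero too, and both remain there. This proves (a).

For (b), first take $s=t=0$. By (a), the function $y(r)=G(r,t')$ satisfies
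$$-f_0\rho_0(r,y)^{\underline\theta}\le y'\le-f_0\rho_0(r,y)^{\bar\theta}.$$
Since $\partial_u\Psi_\theta=(\Psi_\theta/u)^\theta$, the function $\Psi_\theta\{1;\bar F_0(r),\bar F_1(t')\}$ solves the corresponding equation with exponent $\theta$ and the same initial value. Section S1 gives the claim.

For general $(s,t)$ with $G(s,t)>0$, apply this to $(T_0-s,T_1-t)$ given $T_0>s,T_1>t$. That law also satisfies (1), and $\Psi_\theta$ is homogeneous of degree one. The case $G(s,t)=0$ is trivial. ∎

### S3 Proof of Theorem 1

Ties have probability zero, so every admissible law has $G(t,t)=e(t)$. Lemma 1(a) on the diagonal gives (2).

If (2) holds, put $a_z=\log q_z/\log\rho_z$ where $0<\rho_z<1$. Set $a_z=\underline\theta$ elsewhere and on the exceptional set in (2). This gives (3). It remains to construct a law for an arbitrary control.

*Step 1: the survival function.* Put $N_z(t,y)=f_z(t)\rho_z(t,y)^{a_z(t)}$. Let $e$ solve (3), and put $A_z(t)=N_z\{t,e(t)\}$. The function $\bar F_z$ solves $y'=-N_z(t,y)$. By comparison, $0\le e\le\min(\bar F_0,\bar F_1)$, and hence
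$$e(t)=\int_t^\infty(A_0+A_1). \tag{S1}$$
For $t\ge s$, define $G(s,t)$ by
$$\partial_tG(s,t)=-N_1\{t,G(s,t)\},\qquad G(s,s)=e(s).$$
Comparison gives $e(t)\le G(s,t)\le\bar F_1(t)$, and uniqueness gives $G(0,t)=\bar F_1(t)$.

*Step 2: differentiation in $s$.* For $s<s'$ and $r\ge s$, let
$$v(r)=G\{\min(s',r),r\},\qquad\eta(r)=G(s,r)-v(r).$$
Then $\eta\ge0$ by comparison, $\eta(s)=0$, and
$$\eta'(r)=A_0(r)\mathbf 1(r<s')-[N_1\{r,G(s,r)\}-N_1\{r,v(r)\}]. \tag{S2}$$
The bracket is nonnegative, so $0\le\eta\le\int_s^{s'}A_0$. Thus $G(\cdot,t)$ is nonincreasing and absolutely continuous on $[0,t]$.

Where $G(s,t)>0$, define
$$h(s,t)=\frac{a_1(t)N_1\{t,G(s,t)\}}{G(s,t)},\qquad J(s,t)=A_0(s)\exp\Big\{-\int_s^th(s,r)\,dr\Big\}.$$
Set both to zero where $G=0$.

Let $s<t$ be a Lebesgue point of $A_0$ with $G(s,t)>0$. For $s'$ close to $s$, both $G(s,r)$ and $v(r)$ lie in $[G(s,t)/2,\bar F_1(r)]$ for all $r\in[s,t]$. On that range, $\partial_yN_1=a_1N_1/y$. The bracket in (S2) therefore equals $\tilde h(r)\eta(r)$, where $\tilde h$ is the average of this derivative between the two values. Moreover,
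$$0\le\tilde h\le2\bar\theta f_1/G(s,t),\qquad\tilde h(r)\to h(s,r)\quad\text{as }s'\downarrow s.$$
Solving the resulting linear equation gives
$$G(s,t)-G(s',t)=\int_s^{s'}A_0(r)\exp\Big(-\int_r^t\tilde h\Big)dr.$$
Divide by $s'-s$ and use dominated convergence. The right derivative of $G(\cdot,t)$ at $s$ is $-J(s,t)$. If $G(s,t)=0$, the same holds by monotonicity. Consequently,
$$G(s,t)=e(t)+\int_s^tJ(r,t)\,dr. \tag{S3}$$

*Step 3: the density.* Since $h=-a_1\partial_t\log G$, we have, for $e(s)>0$,
$$J(s,t)\le A_0(s)\{G(s,t)/e(s)\}^{\underline\theta}.$$
The function $G(s,\cdot)$ reaches zero either at a finite time or at infinity. In both cases, $J(s,\cdot)$ decreases continuously from $A_0(s)$ to zero. Define $p=hJ\ge0$ for $s<t$. Then
$$\int_t^\infty p(s,r)\,dr=J(s,t)\quad(t\ge s). \tag{S4}$$
This also holds when $e(s)=0$, since then $A_0(s)=0$. Define $G$ and $p$ for $s>t$ by exchanging the arms.

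*Step 4: verification.* By (S1) and (S4), the mass of $(t,\infty)^2$ under $p$ is $e(t)$. In particular, $p$ is a probability density. By (S3) and (S4), its survival function is $G$. Its margins are therefore correct. Taking $t=s$ in (S4), and using symmetry, gives $f_zq_z=A_z$.

Finally, for almost every $s<t$, we have $G_0=J$ and $G_1=N_1(t,G)$. Hence $pG=a_1(t)G_0G_1$. Symmetrically, $pG=a_0(s)G_0G_1$ for $s>t$. This proves (1). ∎

### S4 Proofs of Theorem 2 and Corollary 1

For an admissible law, put $e(d)=G(d,d)$, $g_0(d)=G(d+1,d)$ and $g_1(d)=G(d,d+1)$. Equation (5) is inclusion–exclusion. Apply Lemma 1(b) to the rectangles
$$[d,d+1]\times[0,d],\qquad[0,d]\times[d,d+1],\qquad[d,d+1]^2. \tag{S5}$$
Continuity of $\Psi_\theta$ in $\theta$ gives controls satisfying (4).

For the converse, we use a filling rule. Suppose $G$ is nonnegative, nonincreasing and absolutely continuous on the lower and left edges of a rectangle with corner $(s,t)$. Extend it by
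$$G(s',t')=\Psi_\theta\{G(s,t);G(s',t),G(s,t')\}.$$
This agrees with the given edges. It is a multiple of the Clayton copula composed with absolutely continuous monotone functions. Its rectangle increments therefore have a density $p\ge0$ satisfying $pG=\theta\,\partial_sG\,\partial_tG$. The two new edges are again nonnegative, nonincreasing and absolutely continuous.

Start with the prescribed margins on the axes. For $d=0,\ldots,K-1$, fill the rectangles (S5) in order, using $a_0(d),a_1(d),a_2(d)$. These rectangles tile $[0,K]^2$. The resulting $G$ equals one at the origin and vanishes when either argument is $K$. It is thus the survival function of a density satisfying (1), and (4) holds by construction. This proves Theorem 2.

For Corollary 1, combine (1) with Lemma 1(a) to obtain
$$\underline\theta\,G^{2\bar\theta-1}r^{-\bar\theta}\le p/(f_0f_1)\le\bar\theta\,G^{2\underline\theta-1}r^{-\underline\theta}.$$
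Lemma 1(b) gives $\underline g\le G\le\bar g$, which proves the bounds.

For attainment, split $[0,\infty)^2$ into four rectangles at $(s,t)$. Fill the lower left and upper right ones with parameter $\theta$, and the other two with $\theta'$. The result is a survival function, since $G\le\min(\bar F_0,\bar F_1)$. The Clayton density at $(1,1)$ is $\theta$. Thus the limit of $p/(f_0f_1)$ from the upper right is $\theta\,G(s,t)^{2\theta'-1}r^{-\theta'}$. Take $(\theta,\theta')=(\underline\theta,\bar\theta)$ or $(\bar\theta,\underline\theta)$. ∎

### S5 Proof of Theorem 3

*Step 1: one cell.* Let the target stratum have weight $w$, and put $\nu=\mathbb E\{Y(z)\mathbf 1(S=k)\mid\text{cell}\}$. For $0<w<1$, substitute $\mu=\nu/w$ and $\mu'=(m-\nu)/(1-w)$ into Assumption 3. Its four inequalities become the first two bounds in each of $L(w)$ and $U(w)$. Also, $\int_0^wQ\le\nu\le\int_{1-w}^1Q$. Hence $L(w)\le\nu\le U(w)$.

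Conversely, write the cell outcome as $Q(W)$ with $W$ uniform. Assign stratum membership with probability
$$\epsilon\mathbf 1(W>1-w)+(1-\epsilon)\mathbf 1(W\le w).$$
A suitable $\epsilon\in[0,1]$ attains any $\nu\in[L(w),U(w)]$ and defines the two group-specific outcome laws. This interval contains $wm$, and reduces to that point when $w\in\{0,1\}$.

*Step 2: continuity in the control.* In the ordinal case, continuity follows from (4). In the continuous case, suppose $a^n\to a$ almost everywhere. Monotonicity in the state gives
$$|e^n(t)-e(t)|\le\sum_z\int_0^\infty f_z\left|\rho_z(r,e)^{a_z^n}-\rho_z(r,e)^{a_z}\right|dr\longrightarrow0.$$
The weights, and then the objectives in (6), converge by dominated convergence.

Write controls as $\underline\theta(x)+\{\bar\theta(x)-\underline\theta(x)\}c$, with $c$ taking values in $[0,1]$. It now suffices to use a countable family of $c$: rational step functions, or rational vectors in the ordinal case. By Section S1, $V_\delta^\pm$ are measurable. Choosing the first member within a given tolerance of the optimum gives a measurable control $a(x)$.

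*Step 3: assembling a law.* Draw $(X,Z)$ from its observed law. Given $X$, draw $(T_0,T_1)$ independently of $Z$, using Theorem 1 or 2 with control $a(X)$. Then draw $Y(0)$ and $Y(1)$ independently from the group-specific laws of Step 1, with $\nu_1=U$ and $\nu_0=L$. This law is admissible.

Theorems 1 and 2 and Step 1 also bound every other admissible law by $V_\delta^+$. Therefore
$$\sup_{\text{admissible laws}}\mathbb E[\{Y(1)-Y(0)-\delta\}\mathbf 1(S=k)]=\mathbb EV_\delta^+(X). \tag{S6}$$
The expectation on the left is $\mathbb P(S=k)(\Delta_k-\delta)$, or zero if the stratum is null. Thus $\mathbb EV_\delta^+\le0$ exactly when $\delta$ bounds every admissible $\Delta_k$ from above. The lower bound is symmetric.

For $\delta$ strictly between the bounds, this construction gives two laws under which the expectation in (S6) has opposite signs. Interpolate their controls linearly, and interpolate the cell choices between $L$ and $U$. The expectation is continuous along this path, so it vanishes somewhere. If the stratum has positive probability there, then $\Delta_k=\delta$. ∎

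### S6 Proof of Proposition 1

The models are nested, so it suffices to approximate an arbitrary law with a joint density and $\mathbb P(S=k)>0$. Let $c$ be its conditional copula density. Let $\bar c_n$ be the average of $c$ on dyadic squares of side $\epsilon=2^{-n}$, and put $c_n=(1-\epsilon)\bar c_n+\epsilon$.

Then $c_n$ is a copula density with $\epsilon\le c_n\le1/\epsilon$. Each of $p,G,G_0,G_1$ is within a factor $1/\epsilon$ of its value under independence. The cross-ratio is therefore in $[\epsilon^4,\epsilon^{-4}]$, for every $x$.

Martingale convergence gives $c_n\to c$ in $L^1$, so the mixing weights converge in $L^1$. As $\mathrm{BF}\to\infty$, the functions $L$ and $U$ converge to the trimming integrals, which are 1-Lipschitz in $w$. Let $\mathrm{BF}\to\infty$ and then $n\to\infty$. The limiting bounds contain the original $\Delta_k$, as required. Any ordinal table has a latent density that is uniform within its cells. ∎

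### S7 Proof of Theorem 4

Use stars for the control $(\underline\theta,\bar\theta)$. For any admissible law, set $u=I_0-I_0^*$ and $v=I_1^*-I_1$. Since $e=1-I_0-I_1$, we have $e-e^*=v-u$.

Where $u\ge v$, inequality (2) gives
$$u'\le f_0\{\rho_0(t,e)^{\underline\theta}-\rho_0(t,e^*)^{\underline\theta}\}\le0.$$
Where $v\ge u$, it gives
$$v'\le f_1\{\rho_1(t,e^*)^{\bar\theta}-\rho_1(t,e)^{\bar\theta}\}\le0.$$
Thus $\max(u,v)$ is nonincreasing. It starts at zero, so $u\le0$ and $v\le0$ everywhere.

Exchanging the arms gives the reverse extremum. Interpolating the two controls gives all intermediate values, by Step 2 of Section S5. ∎

### S8 Proofs for Section 4

*Theorem 5.* Because $\underline\theta\ge1$, Lemma 1 implies that $e,q_0,q_1$ are positive on $[0,\tau]$.

Suppose $\mathrm{HR}^c=\gamma$, and put $A=f_0q_0$. Then $f_zq_z=\gamma_zA$ and $e'=-(1+\gamma)A$. By (2),
$$\max_z\frac{f_z(e/\bar F_z)^{\bar\theta}}{\gamma_z}\le A\le\min_z\frac{f_z(e/\bar F_z)^{\underline\theta}}{\gamma_z}. \tag{S7}$$
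Comparison with (7) gives $0\le y\le e\le\min_z\bar F_z$. Multiply the leftmost term of (S7) by $(y/e)^{\bar\theta}$ and the rightmost by $(y/e)^{\underline\theta}$. The first multiplier is no larger than the second, so (8) follows.

Conversely, suppose (8) holds. Let $A$ be its right side and put $q_z=\gamma_zA/f_z$. These functions satisfy (2) on $[0,\tau]$ with $e=y$. Choose the corresponding controls there and extend them arbitrarily beyond $\tau$. Theorem 1 supplies an admissible law with $\mathrm{HR}^c=\gamma$. ∎

*Corollary 2.* Theorem 1 gives
$$\mathrm{HR}^c/\mathrm{HR}=(e/\bar F_1)^{a_1-1}(e/\bar F_0)^{1-a_0}.$$
Lemma 1(b) gives $\bar F_0\bar F_1\le e\le\min_z\bar F_z$, which proves the bounds. For attainment, use the control $(1,1)$ before $t$, so that $e(t)=\bar F_0(t)\bar F_1(t)$. Then switch to $(1,\bar\theta)$ or $(\bar\theta,1)$. ∎

*Corollary 3.* If $\gamma$ is compatible, the proof of Theorem 5 gives $y\le\min_z\bar F_z$. Equation (7) is then linear, with solution $y=\exp(-H)$. Conversely, (9) implies $H\ge\Lambda_z$, so $\exp(-H)$ again solves (7). In either case, dividing (8) by $y$ gives
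$$\frac{\lambda_z}{\gamma_z}\exp\{-(\bar\theta-1)(H-\Lambda_z)\}\le\min(\lambda_0,\lambda_1/\gamma),\qquad z=0,1.$$
Taking logarithms shows that this is equivalent to (9). ∎

*Proposition 2.* Where $G=0$, both sides of (1) vanish. Elsewhere, let $\tilde{\mathbb E}$ average over $U$ given $T_0>s,T_1>t$. With $\xi_0=\lambda_0(s\mid U)$ and $\xi_1=\lambda_1(t\mid U)$, conditional independence gives
$$p=G\,\tilde{\mathbb E}(\xi_0\xi_1),\qquad G_z=G\,\tilde{\mathbb E}\xi_z.$$
Two nondecreasing functions of $U$ have nonnegative covariance, which gives the lower bound in (1).

Each $\xi_z$ lies in an interval $[b,b\,\mathrm{RR}]$. The Kantorovich argument gives
$$\tilde{\mathbb E}\xi_z^2\le(\mathrm{RR}+1)b\,\tilde{\mathbb E}\xi_z-\mathrm{RR}\,b^2\le\frac{(\mathrm{RR}+1)^2}{4\mathrm{RR}}(\tilde{\mathbb E}\xi_z)^2.$$
Cauchy–Schwarz gives the upper bound in (1). Corollary 3 then requires $(\mathrm{RR}+1)^2/(4\mathrm{RR})\ge\theta^*$. Solving for $\mathrm{RR}\ge1$ completes the proof. ∎
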